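# Approximate Factor Models with Predetermined Factors: Minimax Limits for the Sparse Transition Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an $s$-sparse transition matrix $B$ can be estimated in the lag-adjusted factor model $X_t=\Lambda F_t+BX_{t-1}+\epsilon_t$, with $p$ series, $T$ periods, $K$ latent factors and standard Gaussian shocks. The factors are predetermined, so they may react to past shocks. Our main construction shows that $2\le K\le p$ such factors, with hidden random loadings, can disguise as white noise any autoregression with $\|B\|_{\rm op}\le cK/\sqrt{pT}$, when $p\to\infty$ and $T\gg pK^2$. A finite-sample version gives sharp minimax rates. Suppose that $\|B\|_{\rm op}$ and the average second moment of the series are bounded, $s\le p^{4/3}$, $K$ is at most a small multiple of $m=\min\{s,p\}$, and $T\gtrsim p$ is polynomial in $p$. The minimax squared Frobenius error is then of order $K+s\log p/T$. If also $T\ge K^2$, the minimax nuclear norm distance from the error to the matrices of rank $2K$ is of exact order $\sqrt{m(s\log p+K^2)/T}$. No spikiness, incoherence or minimum factor strength condition is needed. The factors that force the $K^2$ term use nonlinear feedback, and the matching estimator uses exhaustive search.

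## 1. Introduction.

In a large panel of time series, a few common factors rarely account for all of the dependence. Stock and Watson (2005) model what remains by one autoregression per series. Lin and Michailidis (2019) allow a sparse vector autoregression (VAR), which leads to
$$X_t=\Lambda F_t+B^\star X_{t-1}+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$
with $X_t\in\mathbb R^p$ and $F_t\in\mathbb R^K$. Their exogeneity condition is one-sided: $F_t$ is uncorrelated with present and future shocks, but it may be correlated with past ones.

For Gaussian processes, $T\gtrsim p$ and an $s$-sparse $B^\star$, they bound the joint squared error for $B^\star$ and the factor hyperplane by a multiple of $s\lambda_B^2+K$. Here $\lambda_B$ is at least $\sqrt{\log p/T}$ times a multiple of the peak of the spectrum of $X_t$, and the hyperplane must obey a box constraint. The bound does not tend to zero, which they interpret as the cost of imposing almost no identifying restrictions. They give no lower bound.

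Later work obtains consistency by restricting the factors. Miao, Phillips and Su (2023), Krampe and Margaritella (2021) and Barigozzi, Cho and Owens (2024) use factors strong enough to be estimated. The last two also take them to be uncorrelated with the idiosyncratic component at all leads and lags. Lower bounds for low rank plus sparse decompositions are known under spikiness or incoherence constraints (Agarwal, Negahban and Wainwright, 2012; Chai and Fan, 2024). Closest to our question is the work on one slope in a panel with factors of arbitrary strength. Zhu (2019) finds the rate $(pT)^{-1/2}$ for a bounded number of factors, and Armstrong, Weidner and Zeleneev (2022) bound the bias by a multiple of that number. Both require strictly exogenous regressors, which excludes lagged outcomes.

This paper quantifies the cost of unrestricted predetermined factors. It has two parts. The first is a failure of identification, which makes the term $K$ unavoidable but affects at most $2K$ singular values of the error. The second is a term $K^2/T$ that affects a constant fraction of all singular values. This second part is our main finding. It is present for diagonal $B^\star$, and we determine its order without logarithmic loss in the regime stated in the abstract.

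The lower bound comes from factors that track the statistician's posterior distribution of their own loadings, and use it to cancel the predictable part of $X_t$. The idea is borrowed from the inconspicuous insider of Kyle (1985) and Back (1992). Our control of the evolving posterior is in the spirit of stochastic localization (Eldan, 2013), and uses the known conjugacy of matrix Bingham laws (e.g., Hoff, 2009). The upper bound uses the predictable weights of Deshpande et al. (2018).

Section 2 specifies the model class and the estimator, Section 3 states the results, and Section 4 lists what remains open. Proofs are in the appendices.

*Notation.* We write $|v|$ for the Euclidean norm and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values. The operator, Frobenius and nuclear norms are $\|A\|_{\rm op}$, $\|A\|_{\rm F}$ and $\|A\|_*$. Also $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ and $\operatorname{Sym}A=(A+A^\top)/2$. Projectors are orthogonal. Under the white noise law $\mathbb P_0$, the vectors $X_0,\dots,X_T$ are i.i.d. $N(0,I_p)$. Throughout, $m=\min\{s,p\}$ and $\Delta_B=\widehat B-B^\star$.

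## 2. Problem Formulation and Estimation.

Fix $M\ge2$. Positive constants $c,C,p_0$ depend at most on $M$ and may change between statements.

**Definition 1 (Predetermined factors).** For $s,K\ge1$, the class $\mathcal P(s,K)$ consists of the processes (1), with non-random $\Lambda\in\mathbb R^{p\times K}$, that satisfy the following conditions.

1. For some filtration $(\mathcal F_t)$, $X_0$ is $\mathcal F_0$-measurable and $F_t$ is $\mathcal F_{t-1}$-measurable. The shock $\epsilon_t\sim N(0,I_p)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.
2. $B^\star$ has at most $s$ nonzero entries, and $\|B^\star\|_{\rm op}\le M$.
3. $T^{-1}\sum_{t=0}^{T-1}\mathbb E|X_t|^2\le Mp$.

Condition 1 covers fixed factors, factors independent of the shocks, and the jointly Gaussian processes of Lin and Michailidis (2019) with unit shock variance. Condition 3 allows pervasive factors.

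Model (1) is unchanged when $(B^\star,F_t)$ is replaced by $(B^\star+\Lambda A,\,F_t-AX_{t-1})$. It is therefore natural to measure the error also *modulo low rank*:
$$\mathsf N_r(\Delta)=\min_{\operatorname{rank}L\le r}\|\Delta-L\|_*=\sum_{j>r}\sigma_j(\Delta),\qquad \mathsf F_r(\Delta)=\min_{\operatorname{rank}L\le r}\|\Delta-L\|_{\rm F}^2=\sum_{j>r}\sigma_j^2(\Delta).$$
In particular $\mathsf F_0$ is the squared Frobenius norm. The minimax error for a loss $\mathsf L$ is
$$\mathfrak R(\mathsf L)=\inf\Big\{x:\ \inf_{\widehat B}\sup_{\mathcal P(s,K)}\mathbb P\big(\mathsf L(\Delta_B)>x\big)\le\tfrac14\Big\}.$$

### 2.1 Estimation through predictable instruments.

The estimator takes $s$, $K$ and $M$ as inputs. Put $\lambda=T/1200$ and $h=s\log T$.

**Instruments.** Starting from $R_0=I_p$, run the recursion of Deshpande et al. (2018):
$$g_t=\frac{R_{t-1}X_{t-1}}{\lambda+|X_{t-1}|^2},\qquad R_t=R_{t-1}-g_tX_{t-1}^\top .$$
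Let $\mathbf Y=\sum_tX_tg_t^\top$, $\mathbf N=\sum_tX_{t-1}g_t^\top$ and $\mathbf W=\sum_t\epsilon_tg_t^\top$. Then (1) gives
$$\mathbf Y=B^\star\mathbf N+L^\star+\mathbf W,\qquad \operatorname{rank}L^\star\le K. \tag{2}$$

**Test matrices.** Let $\mathcal B$ be the finite set of matrices with at most $s$ nonzero entries, all in $T^{-1}\mathbb Z$, and with operator norm at most $M+1$. For each nonzero $D\in\mathcal B-\mathcal B$, fix a singular value decomposition $D=\sum_i\sigma_iu_iv_i^\top$.

Call $0=j_0<j_1<\dots<j_\nu\le\operatorname{rank}D$ *admissible* if $q_\ell:=j_\ell-j_{\ell-1}-2K\ge1$ for every $\ell$. Let $U_\ell$ and $V_\ell$ have columns $(\sigma_{j_\ell}/\sigma_i)u_i$ and $v_i$ respectively, for $j_{\ell-1}<i\le j_\ell$. Put $\rho^2=\sum_\ell q_\ell\sigma_{j_\ell}^2$. The set $\mathcal H$ consists of $0$ and all matrices
$$H=\pm\frac1{\rho\sqrt{h+\nu K^2}}\sum_{\ell=1}^\nu\sigma_{j_\ell}U_\ell Q_\ell V_\ell^\top, \tag{3}$$
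over all $D$, all admissible sequences, and all projectors $Q_\ell$ of rank $q_\ell$ in $\mathbb R^{q_\ell+2K}$. The summands have orthogonal row spaces and $\|U_\ell\|_{\rm op}\le1$, so $\|H\|_{\rm F}\le h^{-1/2}$.

**Estimator.** With the seminorm $\|A\|_{\mathcal H}=\sup_{H\in\mathcal H}\langle H,A\rangle$, define
$$\widehat B\in\operatorname*{arg\,min}_{B\in\mathcal B}\ \inf_{\operatorname{rank}L\le K}\|\mathbf Y-B\mathbf N-L\|_{\mathcal H}. \tag{4}$$
The projectors in (3) can annihilate any given matrix of rank $2K$, whatever its size. This is why no box constraint is needed.

## 3. Theoretical Properties.

Section 3.1 gives the masking construction, and Section 3.2 derives lower bounds. Section 3.3 analyzes the estimator (4). Section 3.4 combines the two sides.

### 3.1 Masking a VAR with Predetermined Factors.

Suppose that the factors add a vector $Pa_t$ to $X_t$, where $P$ is a hidden projector and $a_t$ is a function of past observations. If $\Sigma$ is the current posterior mean of $P$, the choice $a_t=-\Sigma^{-1}B^\star X_{t-1}$ makes the statistician's forecast of $X_t$ exactly zero. We must show that $\Sigma$ stays well conditioned for $T$ periods, and that the whole forecast distribution is close to $N(0,I)$.

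Let $\pi_0$ be the uniform law on rank-$k$ projectors in $\mathbb R^n$. For symmetric $J$, let $\pi_J(dP)\propto e^{\operatorname{tr}(JP)}\pi_0(dP)$, and let $\Sigma_J$ be its mean.

**Lemma 1 (One period of masking).** *Let $n\ge8$ and $1\le k\le n/2$.*

*(i) Every eigenvalue $x$ of $\Sigma_J$ satisfies $|nx-k|\le4\|J\|_{\rm op}\,x$. Thus $\Sigma_J$ is always invertible, and $\frac k{2n}I\preceq\Sigma_J\preceq\frac{2k}nI$ if $\|J\|_{\rm op}\le n/32$.*

*(ii) Let $\|J\|_{\rm op}\le n/64$ and $|a|^2\le n/64$. If $P\sim\pi_J$ and $\epsilon\sim N(0,I_n)$ are independent, then*
$$\operatorname{KL}\big(\operatorname{Law}((P-\Sigma_J)a+\epsilon)\,\|\,N(0,I_n)\big)\le640\,k^2|a|^4/n^3 .$$

**Theorem 1 (Masking).** *There are absolute constants $\beta_0,C_0>0$ with the following property. Let $8\le n\le\min\{p,T\}$, $1\le k\le n/2$ and $0<\beta\le\beta_0$. Let $B\in\mathbb R^{p\times p}$ vanish outside its first $n$ rows and satisfy*
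$$\|B\|_{\rm op}\le\beta k/\sqrt{nT}.$$
*Then there is a family of processes (1), each with transition matrix $B$, non-random loadings, $2k$ predetermined factors and $\mathbb E|X_t|^2\le2p$, such that a mixture $\overline{\mathbb P}_B$ of their laws satisfies*
$$\operatorname{KL}(\overline{\mathbb P}_B\,\|\,\mathbb Q_B)\le C_0\beta^4\,\frac{nk^2}T,\qquad \operatorname{TV}(\mathbb Q_B,\mathbb P_0)\le4e^{-n} \tag{5}$$
*for some law $\mathbb Q_B$.*

For example, take $n=p$, fix $\beta$, and let $B=\beta k(pT)^{-1/2}I_p$, with $k\to\infty$ and $T\gg pk^2$. Without factors, the divergence of this VAR from white noise is at least $\beta^2k^2/2\to\infty$. With the factors, its total variation distance from white noise tends to zero.

### 3.2 Minimax Lower Bounds.

**Theorem 2 (Lower bounds).** *Let $T\ge p\ge p_0$ and let $\widehat B$ be any estimator. In each case below, the stated inequality has probability at least $1/2$ under some process in $\mathcal P(s,K)$.*

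*(a) If $2\le K\le j\le m/64$, then*
$$\sigma_j^2(\Delta_B)\ge\frac cj\min\Big\{\frac{K^2}T,1\Big\}.$$
*The matrix $B^\star$ can be taken diagonal, with known support.*

*(b) If $s\le p^{4/3}$ and $1\le j\le m/10240$, then $\sigma_j^2(\Delta_B)\ge c\,s\log p/(mT)$. The process can be taken stationary and Gaussian.*

*(c) If $K\le m/2$, then $\|\Delta_B\|_{\rm F}^2\ge K/16$. The process can be taken stationary and Gaussian, with i.i.d. $N(0,I_K)$ factors, bounded loadings and $\Lambda^\top\Lambda\asymp(p/K)I_K$.*

Part (a) is the substantial one. Part (b) is the usual sparse lower bound, adapted to individual singular values. Part (c) uses dominant units in the sense of Chudik and Pesaran (2013). It shows that even strong, evenly spread loadings do not remove the term $K$.

The next result shows that part (a) does not rest on nonstationarity.

**Proposition 1 (Stationary version).** *If $4\le K\le j\le m/128$, then the inequality in Theorem 2(a) also holds, with nilpotent $B^\star$, for a strictly stationary process of the form*
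$$X_t=\Lambda F_t+u_t,\qquad u_t=B^\star u_{t-1}+\epsilon_t,$$
*whose factors are serially uncorrelated.*

### 3.3 High Probability Error Bounds.

The next two lemmas play the roles of the restricted strong convexity and deviation conditions. Both hold uniformly over $\mathcal P(s,K)$ when $T\ge Cp$, and neither involves the spectrum of $X_t$.

**Lemma 2 (Curvature).** *With probability at least $1-Cp/T$, we have $\|\mathbf N-I_p\|_{\rm op}\le1/2$.*

**Lemma 3 (Deviation).** *Let $G$ be a $p\times p$ standard Gaussian matrix. Then $\mathbb E\Phi(\sqrt{2\lambda}\,\mathbf W)\le\mathbb E\Phi(G)$ for every convex $\Phi\ge0$. Moreover, $\|\mathbf W\|_{\mathcal H}\le17/\sqrt{2\lambda}$ with probability at least $1-1/T$.*

**Theorem 3 (Error bound).** *Let $T\ge Cp$. Under every process in $\mathcal P(s,K)$, with probability at least $1-Cp/T$, the estimator (4) satisfies*
$$\sigma_j^2(\Delta_B)\le C\,\frac{s\log T+K^2}{(j-2K)\,T}\qquad\text{for all }2K<j\le p, \tag{6}$$
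$$\mathsf F_r(\Delta_B)\le C\,\frac{s\log T+K^2\log(em/r)}T\qquad\text{for all }4K\le r\le m. \tag{7}$$

### 3.4 Minimax Rates.

**Corollary 1 (Sparse transition matrix).** *Fix $\alpha>1$. Let $p\ge p_0$, $s\le p^{4/3}$, $Cp\le T\le p^\alpha$ and $2K\le r\le cm$. Up to constants depending on $M$ and $\alpha$,*
$$\mathfrak R(\mathsf F_0)\asymp K+\frac{s\log p}T .$$
*If also $T\ge K^2$, then*
$$\mathfrak R(\mathsf N_r)\asymp\sqrt{\frac{m\,(s\log p+K^2)}T},$$
*and, when in addition $r\ge4K$,*
$$\frac{s\log p+K^2}T\ \lesssim\ \mathfrak R(\mathsf F_r)\ \lesssim\ \frac{s\log p+K^2\log(em/r)}T .$$

*Remark 1.* For the transition matrix, the non-vanishing term of Lin and Michailidis (2019) thus has the right order, whereas their spectral multiplier and box constraint can be dispensed with. Modulo low rank, the factors leave the nuclear norm rate unchanged exactly when $K\lesssim\sqrt{s\log p}$. Beyond that point, forgiving as many as $cm$ directions does not remove their cost.

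The same obstruction appears when the parameter is a scalar and nothing is forgiven.

**Corollary 2 (Common autoregressive coefficient).** *Consider the processes in $\mathcal P(p,K)$ with $B^\star=\theta I_p$ and $|\theta|\le1$. If $2\le K\le p/4$ and $T\ge CpK^2$, the minimax error for the loss $|\widehat\theta-\theta|$ is of order $K/\sqrt{pT}$.*

## 4. Discussion.

Predetermined factors do more than make a few directions of $B^\star$ unidentifiable. By reacting to the data, they can hide a full-rank perturbation whose Frobenius norm is of order $K/\sqrt T$.

Several questions remain. The processes in Theorem 2(a) and Proposition 1 have Gaussian shocks but are not jointly Gaussian, and we do not claim the $K^2/T$ bound for the jointly Gaussian subclass. For $T<K^2$ we prove that $\mathsf F_r$ stays bounded away from zero, but we do not find its order. For $r\ll m$, the bounds on $\mathfrak R(\mathsf F_r)$ differ by a logarithm in the $K^2$ term. Finally, we do not know whether (6) can be attained in polynomial time.

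## Appendix A. Proofs for the Lower and Upper Bounds.

We use the following standard facts.

- An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{x(f-\mathbb Ef)}\le e^{x^2L^2/2}$.
- An $n_1\times n_2$ standard Gaussian matrix has expected operator norm at most $\sqrt{n_1}+\sqrt{n_2}$.
- The unit sphere of $\mathbb R^n$ has a $1/2$-net of size at most $5^n$, on which $\max|Aw|\ge\|A\|_{\rm op}/2$. It has a $1/4$-net of size at most $9^n$, on which $\max v^\top Aw\ge\|A\|_{\rm op}/2$; one may take $v=w$ if $A\succeq0$.

We also use Weyl's inequality and the data processing inequality in the forms
$$\sigma_{2j-1}(A+A')\le\sigma_j(A)+\sigma_j(A'), \tag{8}$$
$$\mathbb P(\mathcal A)\log\frac1{\mathbb Q(\mathcal A)}\le\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)+\log2 . \tag{9}$$

**Proof of Theorem 1.** Take $\beta_0=2^{-14}$. Put $\delta=\beta k/\sqrt{nT}$ and $\gamma=2n\delta/k=2\beta\sqrt{n/T}$. Let $y_t$ and $d_t$ be the first $n$ coordinates of $X_t$ and $BX_{t-1}$ respectively. Part (i) constructs the processes, and parts (ii) and (iii) prove the two bounds in (5).

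**Part (i).** We first define some functions of an arbitrary path $(X_0,\dots,X_T)$. Set $J_{-1}=J_0=0$. For $t\ge1$, set
$$\tilde a_t=-\Sigma_{J_{t-2}}^{-1}d_t,\qquad a_t=\tilde a_t\mathbf 1\{t<\tau\},\qquad J_t=J_{t-2}+\operatorname{Sym}\big((y_t-d_t-a_t/2)\,a_t^\top\big).$$
Here $\tau$ is the first $t$ at which one of the conditions
$$\|J_{t-2}\|_{\rm op}\le\frac n{64},\qquad\Big\|\sum_{u\le t}\tilde a_u\tilde a_u^\top\Big\|_{\rm op}\le128\beta^2n,\qquad\sum_{u\le t}|d_u|^4\le64\delta^4n^2T \tag{10}$$
fails, and $\tau=\infty$ if none does. The event $\{t<\tau\}$ and the vector $a_t$ depend only on $X_0,\dots,X_{t-1}$, while $J_t$ depends only on $X_0,\dots,X_t$.

By Lemma 1(i), $|a_t|\le(2n/k)|d_t|$. Hence, on every path,
$$|a_t|\le\gamma|X_{t-1}|,\qquad\Big\|\sum_{t\le T}a_ta_t^\top\Big\|_{\rm op}\le128\beta^2n\le\frac n{64},\qquad\sum_{t\le T}|a_t|^4\le\frac{1024\beta^4n^4}T. \tag{11}$$

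Now fix a pair $\omega=(P_{\rm even},P_{\rm odd})$ of rank-$k$ projectors in $\mathbb R^n$, and let $P_{(t)}$ be the one matching the parity of $t$. Draw $X_0\sim N(0,I_p)$ and set
$$X_t=BX_{t-1}+\binom{P_{(t)}a_t}{0}+\epsilon_t .$$
The middle term is a function of the past and lies in a fixed subspace of dimension at most $2k$. It therefore equals $\Lambda F_t$ for a non-random $\Lambda$ and $2k$ predetermined factors. Moreover,
$$\mathbb E|X_t|^2\le(\delta+\gamma)^2\,\mathbb E|X_{t-1}|^2+p,$$
and $\delta+\gamma\le3\beta$, so $\mathbb E|X_t|^2\le2p$. Let $\overline{\mathbb P}_B$ be the mixture over $\omega\sim\pi_0\otimes\pi_0$.

**Part (ii).** Because $|Pa|^2=a^\top Pa$, the likelihood of $\omega$ contributed by period $t$ is proportional to
$$\exp\big\{(y_t-d_t)^\top P_{(t)}a_t-\tfrac12a_t^\top P_{(t)}a_t\big\}=\exp\big\{\operatorname{tr}\big((J_t-J_{t-2})P_{(t)}\big)\big\}.$$
So under $\overline{\mathbb P}_B$, the law of $P_{(t)}$ given $X_0,\dots,X_{t-1}$ is $\pi_{J_{t-2}}$. On $\{t<\tau\}$ we have $d_t=-\Sigma_{J_{t-2}}a_t$, and thus
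$$y_t=(P_{(t)}-\Sigma_{J_{t-2}})a_t+(\epsilon_{t,i})_{i\le n}.$$
The other coordinates of $X_t$ are independent standard Gaussian noise.

Define $\mathbb Q_B$ by letting $X_0\sim N(0,I_p)$ and giving $X_t$ the conditional law $N(0,I_p)$ if $t<\tau$, and $N(BX_{t-1},I_p)$ otherwise. For $t\ge\tau$ this is also the conditional law under $\overline{\mathbb P}_B$. For $t<\tau$, Lemma 1(ii) applies by (10) and (11). The chain rule gives
$$\operatorname{KL}(\overline{\mathbb P}_B\,\|\,\mathbb Q_B)\le\frac{640k^2}{n^3}\cdot\frac{1024\beta^4n^4}T,$$
which is the first bound in (5).

**Part (iii).** The densities of $\mathbb Q_B$ and $\mathbb P_0$ agree on $\{\tau>T\}$, so $\operatorname{TV}(\mathbb Q_B,\mathbb P_0)\le\mathbb P_0(\tau\le T)$. We work under $\mathbb P_0$ and exclude four events, each of probability at most $e^{-n}$.

The $d_t$ are i.i.d. and distributed as $\delta\Gamma\xi_t$, where $\|\Gamma\|_{\rm op}\le1$ and $\xi_t\sim N(0,I_n)$. The function $(\sum_t|\xi_t|^4)^{1/4}$ is 1-Lipschitz with mean at most $(3n^2T)^{1/4}$. Also $\sqrt{2n}\le(4n^2T)^{1/4}$. By Gaussian concentration, outside two events of probability at most $e^{-n}$,
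$$\sum_t|d_t|^4\le64\delta^4n^2T,\qquad\Big\|\sum_td_td_t^\top\Big\|_{\rm op}\le16\delta^2T. \tag{12}$$

Next, put $a_t'=\tilde a_t\mathbf 1\{\|J_{t-2}\|_{\rm op}\le n/64\}$ and fix a unit vector $w$. Given $X_0,\dots,X_{t-2}$, the variable $w^\top a_t'$ is centered Gaussian with variance at most $\gamma^2$. This is the reason for alternating between two projectors. Iterated conditioning gives
$$\mathbb E\exp\Big\{\sum_t\frac{(w^\top a_t')^2}{4\gamma^2}\Big\}\le2^{T/2}.$$
By Markov's inequality and a $1/4$-net, outside an event of probability at most $9^n2^{T/2}e^{-4T}\le e^{-n}$,
$$\Big\|\sum_ta_t'a_t'^\top\Big\|_{\rm op}\le32\gamma^2T=128\beta^2n. \tag{13}$$

Finally, let $\Psi_t=\sum y_ua_u^\top$, the sum being over $u\le t$ with the parity of $t$. Fix unit vectors $v,w$. Along either parity, $v^\top\Psi_tw$ is a martingale with conditionally Gaussian increments. By (11), their conditional variances sum to at most $128\beta^2n$. The exponential maximal inequality shows that this martingale ever exceeds $n/256$ with probability at most $\exp(-2^{-24}n/\beta^2)\le e^{-16n}$. So $\max_t\|\Psi_t\|_{\rm op}\le n/128$ outside an event of probability at most $2\cdot81^ne^{-16n}\le e^{-n}$.

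Outside the four events, (11), (12) and the Cauchy–Schwarz inequality give, for all $t$,
$$\|J_t\|_{\rm op}\le\frac n{128}+4\delta\sqrt T\sqrt{128\beta^2n}+64\beta^2n\le\frac n{128}+110\beta^2n\le\frac n{64}.$$
Hence $\tilde a_t=a_t'$ for all $t$, and (12) and (13) show that no condition in (10) fails. Thus $\mathbb P_0(\tau\le T)\le4e^{-n}$. ∎

**Proof of Theorem 2.**

**Part (a).** Take $n=64j$, $k=\min\{\lfloor K/2\rfloor,\lfloor\sqrt T\rfloor\}$ and $\delta=\beta k/\sqrt{nT}$. By the Gilbert–Varshamov bound, there are at least $e^{n/8}$ vectors $\zeta\in\{\pm1\}^n$ with pairwise Hamming distances at least $n/4$. Let $B_\zeta=\delta\operatorname{diag}(\zeta,0)$, which has $n\le s$ nonzero entries.

For $\zeta\ne\zeta'$ we have $\sigma_{2j-1}(B_\zeta-B_{\zeta'})=2\delta$. By (8), the events $\mathcal A_\zeta=\{\sigma_j(\widehat B-B_\zeta)<\delta\}$ are disjoint. So $\mathbb P_0(\mathcal A_\zeta)\le e^{-n/8}$ for some $\zeta$, and for this $\zeta$,
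$$\mathbb Q_{B_\zeta}(\mathcal A_\zeta)\le e^{-n/8}+4e^{-n}\le e^{-n/9}.$$
Since $k^2\le T$ and $n\ge64$, (5) and (9) give
$$\overline{\mathbb P}_{B_\zeta}(\mathcal A_\zeta)\le9C_0\beta^4+\frac{9\log2}n\le\frac12$$
for a small absolute $\beta$. Some process in the mixture therefore has $\sigma_j^2(\Delta_B)\ge\delta^2$ with probability at least $1/2$. The claim follows from $k^2\ge\min\{K^2,T\}/9$.

**Part (b).** Let $n=\lfloor p/2\rfloor$ and $A=\sum_{l=1}^s\zeta_le_{i_l}e_{i_l'}^\top$, with independent uniform signs $\zeta_l$ and independent uniform positions $(i_l,i'_l)\in\{1,\dots,n\}^2$. Then $\operatorname{rank}A\le m$.

In the expansion of $\mathbb E\operatorname{tr}(AA^\top AA^\top)$, only terms with paired indices survive. A term with two distinct indices requires a coincidence of rows or columns. Hence
$$\mathbb E\sum_i\sigma_i^4(A)\le s+3s^2/n\le10s^2/m.$$
So the set $\mathcal S$ of outcomes with $\sum_i\sigma_i^4(A)\le20s^2/m$ has probability at least $1/2$.

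Fix $A'\in\mathcal S$. Call $l$ bad if its position lies in the support of $A'$ or repeats an earlier position. Given the earlier positions, this has probability at most $2s/n^2\le18p^{-2/3}$. If fewer than $s/4$ indices are bad, at least $s/2$ entries of $A-A'$ equal $\pm1$. Therefore, for large $p$,
$$\mathbb P\big(\|A-A'\|_{\rm F}^2<s/2\big)\le2^s(18p^{-2/3})^{s/4}\le p^{-s/8}.$$
A maximal $\sqrt{s/2}$-separated subset of $\mathcal S$ thus has at least $p^{s/8}/2\ge p^{s/9}$ elements.

The difference of two distinct elements has rank at most $2m$, and satisfies $\sum_i\sigma_i^2\ge s/2$ and $\sum_i\sigma_i^4\le320s^2/m$. Singular values with $\sigma_i^2<s/(8m)$ contribute at most $s/4$ to the first sum. By the Cauchy–Schwarz inequality, at least $m/5120$ singular values have $\sigma_i^2\ge s/(8m)$.

Let $\delta^2=\log p/(200T)$. Let $B_A$ contain $\delta A$ in rows $1,\dots,n$ and columns $n+1,\dots,2n$, with zeros elsewhere. Since $s^2/m\le p^{5/3}$ and $T\ge p$, we have $\|B_A\|_{\rm op}\le1$ for large $p$. Also $B_A^2=0$, so the stationary VAR with matrix $B_A$ and $\Lambda=0$ lies in $\mathcal P(s,K)$.

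Conditioning on the last $p-n$ series at times $-1,\dots,T$ bounds its divergence from $\mathbb P_0$ by $(T+1)\delta^2\|A\|_{\rm F}^2/2$. This is at most $s\log p/40$, because $\|A\|_{\rm F}^2\le\sqrt{20}\,s$. By (8), the events
$$\big\{\sigma_j^2(\widehat B-B_A)<\delta^2s/(32m)\big\}$$
are disjoint, so one of them has $\mathbb P_0$-probability at most $p^{-s/9}$. By (9), its probability under the corresponding VAR is at most $1/2$.

**Part (c).** Let the first $K$ rows of $\Lambda$ vanish, and let the other rows cycle through the standard basis of $\mathbb R^K$. Let $F_t$ be the first $K$ coordinates of $\epsilon_{t-1}$, and put $X_t=\Lambda F_t+\epsilon_t$. Then $F_t$ also equals the first $K$ coordinates of $X_{t-1}$.

With $E=\frac12\sum_{i\le K}e_{K+i}e_i^\top\in\mathbb R^{p\times K}$, the pairs $(\Lambda,0)$ and $(\Lambda-E,[E\ \ 0])$ generate the same process. Both belong to $\mathcal P(s,K)$ and have the stated loadings. Their transition matrices are $\sqrt K/2$ apart in Frobenius norm, so $\widehat B$ is always at least $\sqrt K/4$ away from one of them. ∎

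**Proof of Proposition 1.** Follow the proof of Theorem 2(a) with horizon $T+2$ and $k=\min\{\lfloor K/4\rfloor,\lfloor\sqrt T\rfloor\}$. Place $\delta\operatorname{diag}(\zeta)$ in rows $1,\dots,n$ and columns $n+1,\dots,2n$. Write $X_t=(y_t,z_t)$. Then $z_t$ is pure noise and $d_t$ depends only on $z_{t-1}$. Consequently the block $(z_{t-1},y_t)_{1\le t\le T+2}$ is generated by its own shocks, with no initial condition.

Concatenate independent blocks indexed by $\mathbb Z$, using $\omega$ in even blocks and $\omega'$ in odd blocks. Shift time by an independent uniform offset modulo $2(T+2)$, and include the offset in $\mathcal F_0$. For fixed $(\omega,\omega')$ this is a strictly stationary member of $\mathcal P(s,K)$, with $4k$ factors.

The loadings are supported on the first $n$ coordinates, so $B^\star\Lambda=0$. Hence $u_t=X_t-\Lambda F_t$ satisfies $u_t=B^\star u_{t-1}+\epsilon_t$. Reversing the sign of $z_{t-1}$ reverses $F_t$ and leaves all earlier factors unchanged. So the factors are centered and serially uncorrelated.

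The sample $X_0,\dots,X_T$ is contained in two consecutive blocks. For independent uniform $\omega,\omega'$, it is thus a function of the offset and of two independent draws from $\overline{\mathbb P}_{B_\zeta}$. This function does not depend on $\zeta$. Passing to product laws doubles both bounds in (5), and the argument of Theorem 2(a) applies with a smaller $\beta$. ∎

**Proof of Theorem 3.** Work on the events of Lemmas 2 and 3. Round $B^\star$ entrywise to $B^\circ\in\mathcal B$, so that $\|B^\circ-B^\star\|_{\rm F}\le\sqrt s/T$. Put $D=\widehat B-B^\circ$. By (2), (4) and $\|A\|_{\mathcal H}\le h^{-1/2}\|A\|_{\rm F}$,
$$\inf_{\operatorname{rank}L\le2K}\|D\mathbf N+L\|_{\mathcal H}\le2\|\mathbf W+(B^\star-B^\circ)\mathbf N\|_{\mathcal H}\le C/\sqrt T. \tag{14}$$

Fix an admissible sequence for $D$ and any $L$ of rank at most $2K$. The matrix $U_\ell^\top L$ has $q_\ell+2K$ rows, so some projector $Q_\ell$ of rank $q_\ell$ satisfies $Q_\ell U_\ell^\top L=0$. By construction $U_\ell^\top D=\sigma_{j_\ell}V_\ell^\top$. Since $\operatorname{Sym}\mathbf N\succeq I/2$,
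$$\langle U_\ell Q_\ell V_\ell^\top,\,D\mathbf N+L\rangle=\sigma_{j_\ell}\operatorname{tr}(Q_\ell V_\ell^\top\mathbf NV_\ell)\ge\sigma_{j_\ell}q_\ell/2 .$$
Using these projectors in (3) gives $\|D\mathbf N+L\|_{\mathcal H}\ge\rho/(2\sqrt{h+\nu K^2})$. Together with (14), this shows that every admissible sequence satisfies
$$\sum_{\ell=1}^\nu q_\ell\,\sigma_{j_\ell}^2(D)\le C\,\frac{h+\nu K^2}T. \tag{15}$$

Taking $\nu=1$ and $j_1=j$ proves (6) for $D$; the case $j>\operatorname{rank}D$ is trivial.

For (7) we may assume $r\le\operatorname{rank}D$. Take $j_\ell=2^{\ell-1}r$ for as long as $j_\ell\le\operatorname{rank}D$. Then $q_\ell\ge j_\ell/4$, and $\nu\le C\log(em/r)$ because $\operatorname{rank}D\le2m$. Since $\mathsf F_r(D)\le\sum_\ell j_\ell\sigma_{j_\ell}^2(D)$, (15) proves (7) for $D$.

Finally, $\sigma_j(\Delta_B)\le\sigma_j(D)+\sqrt s/T$ and $p\le T$, so both bounds pass to $\Delta_B$. ∎

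**Proof of Corollary 1.** For the upper bounds, note that $\log T\le\alpha\log p$ and $\operatorname{rank}\Delta_B\le2m$. Summing the square roots of (6) over $2K<j\le\operatorname{rank}\Delta_B$ bounds $\mathsf N_r$, and (7) bounds $\mathsf F_r$. Also
$$\mathsf F_0(\Delta_B)\le4K(2M+1)^2+\mathsf F_{4K}(\Delta_B),$$
and $K\log(em/(4K))\le m\le T$. This bounds $\mathsf F_0$.

For the lower bounds, take $j=\lfloor m/10240\rfloor$, which is at least $2r$ when $c$ is small. Then $\mathsf N_r(\Delta_B)\ge j\sigma_j(\Delta_B)/2$ and $\mathsf F_0(\Delta_B)\ge\mathsf F_r(\Delta_B)\ge j\sigma_j^2(\Delta_B)/2$. Apply the three parts of Theorem 2. Part (a) is not needed when $K=1$. ∎

**Proof of Corollary 2.** Apply Theorem 1 with $n=p$, $k=\lfloor K/2\rfloor$ and $B=\delta I_p$, where $\delta=\beta k/\sqrt{pT}$. For a small absolute $\beta$, Pinsker's inequality gives $\operatorname{TV}(\overline{\mathbb P}_B,\mathbb P_0)\le1/3$. So every estimator errs by at least $\delta/2$ with probability at least $1/3$, under some process with $\theta\in\{0,\delta\}$.

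For the upper bound, let $\|A\|_\circ=\sup_Q|\operatorname{tr}(QA)|$, the supremum being over projectors of rank $p-2K$. Let $\widehat\theta$ minimize $\inf_{\operatorname{rank}L\le K}\|\mathbf Y-\vartheta\mathbf N-L\|_\circ$ over $\vartheta\in[-1,1]$. Any matrix of rank at most $2K$ is annihilated by some $Q$. As in the proof of Theorem 3, on the event of Lemma 2 we obtain
$$|\widehat\theta-\theta|\,(p-2K)/2\le2\|\mathbf W\|_\circ.$$
Since $\|G\|_\circ\le|\operatorname{tr}G|+2K\|G\|_{\rm op}$, Lemma 3 gives $\mathbb E\|\mathbf W\|_\circ\le5K\sqrt{p/(2\lambda)}$. Markov's inequality completes the proof. ∎

## Appendix B. Proofs for Lemmas.

**Proof of Lemma 1.**

**Part (i).** By rotation, assume $J=\operatorname{diag}(J_1,\dots,J_n)$. Then $\pi_J$ is invariant under conjugation by diagonal sign matrices, so $\Sigma_J$ is diagonal.

For $i\ne l$, let $A=e_ie_l^\top-e_le_i^\top$. The flow $P\mapsto e^{tA}Pe^{-tA}$ preserves $\pi_0$. At $t=0$, the derivative of $P_{il}$ along it is $P_{ll}-P_{ii}$, and that of $\operatorname{tr}(JP)$ is $2(J_i-J_l)P_{il}$. Differentiating $\int P_{il}\,e^{\operatorname{tr}(JP)}d\pi_0$ along the flow yields
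$$\mathbb E_J(P_{ii}-P_{ll})=2(J_i-J_l)\,\mathbb E_JP_{il}^2 .$$
Sum over $l$, and use $\operatorname{tr}P=k$ and $\sum_lP_{il}^2=P_{ii}$.

**Part (ii).** We use the Bakry–Émery criterion (Bakry, Gentil and Ledoux, 2014, Section 4.8). On a compact connected Riemannian manifold, a law with density proportional to $e^{-\Phi}$ and $\operatorname{Ric}+\operatorname{Hess}\Phi\ge\kappa_0>0$ satisfies $\operatorname{Var}f\le\kappa_0^{-1}\mathbb E|\nabla f|^2$. With the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$ (Anderson, Guionnet and Zeitouni, 2010, Appendix F).

Write $P=OP_\circ O^\top$ with $P_\circ$ fixed and $O\in SO(n)$. Let $J'$ be symmetric with $\|J'\|_{\rm op}\le n/32$. Along the geodesic $e^{tA}O$, with $A$ skew-symmetric, the second derivative of $\operatorname{tr}(J'P)$ is
$$\operatorname{tr}\big(J'(A^2P-2APA+PA^2)\big).$$
Its absolute value is at most $4\|J'\|_{\rm op}\|A\|_{\rm F}^2$. The criterion therefore holds with $\kappa_0=(n-2)/4-n/8\ge n/16$.

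For symmetric $S$, the gradient of $\operatorname{tr}(SP)$ has norm at most $2\|PS\|_{\rm F}$. By part (i),
$$\operatorname{Var}_{J'}\operatorname{tr}(SP)\le\frac{64}n\operatorname{tr}(S\Sigma_{J'}S)\le\frac{128k}{n^2}\|S\|_{\rm F}^2 .$$
The second derivative of $x\mapsto\log\mathbb E_Je^{x\operatorname{tr}(SP)}$ is this variance at $J'=J+xS$. Taylor's formula gives
$$\log\mathbb E_Je^{\operatorname{tr}(S(P-\Sigma_J))}\le\frac{64k}{n^2}\|S\|_{\rm F}^2\qquad\text{whenever }\|S\|_{\rm op}\le n/64. \tag{16}$$

Let $\xi=(P-\Sigma_J)a$, and let $\xi'=(P'-\Sigma_J)a$ be an independent copy. The divergence in the lemma is at most $\log(1+\chi^2)=\log\mathbb Ee^{\xi^\top\xi'}$. Put $\kappa=64k|a|^2/n^2$, so that $\kappa\le k/n\le1/2$.

Since $|\xi'|\le|a|$, we may apply (16) given $\xi'$, with $S=\operatorname{Sym}(\xi'a^\top)$. This gives $\mathbb Ee^{\xi^\top\xi'}\le\mathbb Ee^{\kappa|\xi'|^2}$. Next,
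$$|\xi'|^2\le2|P'a|^2+2|\Sigma_Ja|^2\le2a^\top(P'-\Sigma_J)a+4a^\top\Sigma_Ja .$$
Applying (16) with $S=2\kappa aa^\top$, and then part (i), we conclude that
$$\log\mathbb Ee^{\kappa|\xi'|^2}\le4\kappa^3|a|^2+\frac{8\kappa k}n|a|^2\le\frac{10\kappa k}n|a|^2=\frac{640k^2|a|^4}{n^3}.\qquad∎$$

**Proof of Lemma 2.** The recursion gives $\mathbf N=I-R_T^\top$. Fix a unit vector $w$ and put $w_t=R_t^\top w$. Then
$$w_t=w_{t-1}-\frac{X_{t-1}^\top w_{t-1}}{\lambda+|X_{t-1}|^2}X_{t-1},\qquad|w_t|^2\le|w_{t-1}|^2-\frac{(X_{t-1}^\top w_{t-1})^2}{\lambda+|X_{t-1}|^2}.$$

For $t\ge2$, both $w_{t-1}$ and $X_{t-1}-\epsilon_{t-1}$ are $\mathcal F_{t-2}$-measurable. So the event $|X_{t-1}^\top w_{t-1}|<|w_{t-1}|/10$ has conditional probability at most $0.2/\sqrt{2\pi}<0.08$. By the Azuma–Hoeffding inequality, for $T\ge50$, it occurs for more than $T/4$ indices with probability at most $e^{-T/25}$.

By Markov's inequality and condition 3, $|X_{t-1}|^2>\lambda$ holds for more than $T/4$ indices with probability at most $4Mp/\lambda$. This event does not depend on $w$.

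Outside both events, at least $T/2$ indices satisfy
$$|w_t|^2\le\Big(1-\frac1{200\lambda}\Big)|w_{t-1}|^2=\Big(1-\frac6T\Big)|w_{t-1}|^2 .$$
Hence $|w_T|^2\le e^{-3}<1/16$. A $1/2$-net gives $\|R_T\|_{\rm op}\le1/2$, except with probability at most $4Mp/\lambda+5^pe^{-T/25}\le Cp/T$. ∎

**Proof of Lemma 3.** Direct expansion gives
$$R_tR_t^\top=R_{t-1}R_{t-1}^\top-(2\lambda+|X_{t-1}|^2)g_tg_t^\top,$$
so $\Omega:=2\lambda\sum_tg_tg_t^\top\preceq I$. Since $g_t$ is $\mathcal F_{t-1}$-measurable, iterated conditioning shows that, for every fixed matrix $A$,
$$\mathbb E\exp\big\{\langle A,\sqrt{2\lambda}\,\mathbf W\rangle-\tfrac12\operatorname{tr}(A\Omega A^\top)\big\}=1 .$$
We now use the standard device of completing the variance. Let $\Xi$ be an independent standard Gaussian matrix. By the last identity, $\sqrt{2\lambda}\,\mathbf W+\Xi(I-\Omega)^{1/2}$ has moment generating function $e^{\|A\|_{\rm F}^2/2}$, so it has the law of $G$. Its conditional mean given $\mathcal F_T$ is $\sqrt{2\lambda}\,\mathbf W$. Jensen's inequality proves the first claim.

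For the second claim, fix $D$, an admissible sequence and a sign in (3). Let $Z$ be the supremum of $\langle H,G\rangle$ over $Q_1,\dots,Q_\nu$. By symmetry of $G$, we may take the sign to be positive.

The matrix $G_\ell=U_\ell^\top GV_\ell$ is a contraction times a standard Gaussian matrix of order $q_\ell+2K$. For every projector $Q$ of rank $q_\ell$,
$$\operatorname{tr}(QG_\ell)\le q_\ell\|G_\ell\|_{\rm op}\qquad\text{and}\qquad\operatorname{tr}(QG_\ell)\le\operatorname{tr}G_\ell+2K\|G_\ell\|_{\rm op}.$$
Since $\mathbb E\operatorname{tr}G_\ell=0$,
$$\mathbb E\sup_Q\operatorname{tr}(QG_\ell)\le2\min\{q_\ell,2K\}\sqrt{q_\ell+2K}\le6K\sqrt{q_\ell}.$$
The Cauchy–Schwarz inequality gives $\sum_\ell\sigma_{j_\ell}\sqrt{q_\ell}\le\rho\sqrt\nu$, so $\mathbb EZ\le6$. As $Z$ is $h^{-1/2}$-Lipschitz in $G$, we get $\mathbb Ee^{hZ}\le e^{6.5h}$.

Finally, $|\mathcal B|\le\big(p^2(2(M+1)T+1)\big)^s\le T^{4s}$ and $\operatorname{rank}D\le2s$. So there are at most $2\cdot4^sT^{8s}\le e^{9h}$ choices of $D$, sequence and sign. By the first claim,
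$$\mathbb E\exp\big\{h\sqrt{2\lambda}\,\|\mathbf W\|_{\mathcal H}\big\}\le\mathbb E\exp\{h\|G\|_{\mathcal H}\}\le1+e^{15.5h}\le e^{16h}.$$
Markov's inequality gives $\mathbb P(\sqrt{2\lambda}\,\|\mathbf W\|_{\mathcal H}>17)\le e^{-h}\le1/T$. ∎
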